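\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{LEM}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cQ}{\boldsymbol{\mathcal{Q}}}

\begin{document}

\title{A short derivation of the distributions of Markovian fluid models
at an Erlang time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Markovian random walk with finitely many phases and non-zero
rates, and the fluid queue obtained by regulating it at zero. Dendievel and
Latouche determined the joint distribution of the level and its maximum, or
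its minimum, at an independent Erlang time. We give a short proof based on
the strong Markov property: one matrix accounts for the difference between
the queue and the walk, and a count of level crossings replaces the
analysis of paths between two barriers. The distributions are obtained in
closed form in terms of the first return matrices. The original recursions
follow, with some corrections.
\end{abstract}

\begin{description}
\item[Keywords:] Fluid queue, Erlang horizon, Level crossings,
Running maximum, Joint distribution
\end{description}

\section{Introduction}

Fluid models driven by a Markov chain go back to the theory of dams, see
Loynes \cite{loynes}, and their stationary regime is well understood from
the work of Rogers \cite{rogers} and Asmussen \cite{asmussen}, among
others. This paper is about their behavior over a finite horizon.

One may think of a reservoir whose net inflow is dictated by a Markov chain
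$\varphi$, with generator $A$, on a finite set $\cS$ of \textit{phases}.
The inflow in phase $i$ is $c_i$, and we assume throughout that
$c_i\neq0$. The \textit{random walk} started from level $a$ and, for
$a\geq0$, the \textit{fluid queue} are
\begin{equation}\label{eq:XZ}
X(t)=a+\int_0^t c_{\varphi(s)}\,\mathrm{d}s
\qquad\text{and}\qquad
Z(t)=X(t)-\min\{0,m(t)\}.
\end{equation}
Here $m(t)$ is the minimum of $X$ over $[0,t]$. We write $M(t)$ for its
maximum, and $m_0(t)$, $M_0(t)$ for the minimum and the maximum of $Z$.

Ahn and Ramaswami \cite{ar06} analyze the time-dependent distribution of
$Z$ through Laplace transforms. Another approach, used by Asmussen
\textit{et al.} \cite{aau} in risk theory and by Ramaswami \textit{et al.}
\cite{rws} for fluid flows, is to observe the process at an independent
Erlang time $T$. The law of $X(T)$ is then bilateral phase-type
\cite{ar05}. The main result of Dendievel and Latouche \cite{DL} is the
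joint distribution of the level at time $T$ and of either extremum, for
both models. Their analysis culminates in the law of $(M_0(T),Z(T))$
\cite[Theorem 5.8]{DL}. To reach it they determine, stage by stage, the
probability that $X(T)$ is positive, the law of $X(T)$, its law under taboo
of zero, the law of $Z(T)$, and four families of passage matrices between
two barriers.

We obtain all the joint distributions, under the same assumptions, from two
observations. First, $X$ and $Z$ coincide until they reach zero, and for
events above zero all that distinguishes them is the state in which they
come back. An expectation for the queue is thus the same expectation for
the walk plus one explicit term (Lemma \ref{lem:boundary}). Second, this
applies to the number of upcrossings of a level $x$, and the first passage
matrix to $x$ is a quotient of two mean counts. Counting does not stop the
process at $x$, so that a second barrier never appears. The proof needs no
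taboo distribution, no two-sided exit problem, no transform and no
martingale. The gain is mostly for the queue; for the walk, we only
dispense with a separate argument for the sign of $X(T)$.

Each ingredient has a history. Correcting a spatially homogeneous process
by a term located at the boundary is the idea of Keilson's compensation
method \cite{keilson}. Mean numbers of crossings are used for fluid queues
by Ramaswami \cite{ram99} and in \cite{ar06}, and the relation between
hitting probabilities and mean numbers of visits is classical for Markov
chains. The closest work on the maximum is that of Ivanovs and Palmowski
\cite{IP} on spectrally negative Markov additive processes. They keep the
killing implicit, as we do, work with occupation densities, and express the
passage matrix of the reflected process as a quotient of scale matrices.
Their route goes through two-sided exit and two-sided reflection; see also
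Ivanovs \cite{ivanovs} for potential measures. The recent transient
analysis of finite buffers by Mandjes \textit{et al.} \cite{mrs} also
starts from two-sided exit. These papers treat more general processes than
ours. Finally, the factorization of a joint distribution at a first passage
time is taken from \cite{DL}, as is most of our notation.

Section \ref{sec:models} introduces the first passage matrices and Section
\ref{sec:erlang} explains how a matrix identity is read as a recursion over
Erlang stages. The random walk is treated in Section \ref{sec:walk} and the
queue in Section \ref{sec:queue}, where we also recover the equations of
\cite{DL} and list the corrections that they need. Section \ref{sec:ill}
contains an example. All references to \cite{DL} are to the arXiv text
dated June 2014; we have not compared it with the journal version.

\section{Fluid models}\label{sec:models}

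The Erlang structure plays no role in the proofs. We therefore let the
level in \eqref{eq:XZ} be driven, in place of $\varphi$, by any
right-continuous Markov chain $\Phi$ with a finite set $\cE$ of transient
states, and we let $T$ be its absorption time. The number of jumps of
$\Phi$ has a finite mean. We split $\cE$ into $\cE_+$ and $\cE_-$ according
to the sign of $c_i$, and partition accordingly the sub-generator $Q$ of
$\Phi$ on $\cE$ and the matrix $C=\mathrm{diag}(c_i)$.

We write $\PP^a_i$ for the law of the process started from level $a$ in
state $i$, and $\PP^a[\cdot]$ for the column vector
$(\PP^a_i[\cdot])_{i\in\cE}$. A subscript $+$ or $-$ selects the rows in
$\cE_+$ or $\cE_-$, and $\one$ is a column of ones. With
$\inf\emptyset=\infty$, let
\[
\tau_+(x)=\inf\{t\in[0,T]:X(t)>x\},\qquad
\tau_-(x)=\inf\{t\in[0,T]:X(t)<x\}.
\]
For $x\geq0$, the matrices of passage down and up by $x$ units are
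\begin{align*}
(D_x)_{ij}&=\PP^0_i[\tau_-(-x)<T,\ \Phi(\tau_-(-x))=j],
 && i\in\cE,\ j\in\cE_-,\\
(\hat D_x)_{ij}&=\PP^0_i[\tau_+(x)<T,\ \Phi(\tau_+(x))=j],
 && i\in\cE,\ j\in\cE_+.
\end{align*}
The \textit{first return matrices} are $\Psi=(D_0)_+$ and
$\hat\Psi=(\hat D_0)_-$. We put $W_x=(D_x)_-$ and $\hat W_x=(\hat D_x)_+$,
so that $W_0$ and $\hat W_0$ are identity matrices. The strong Markov
property at $\tau_-(0)$ and at $\tau_+(0)$ gives
\begin{equation}\label{eq:D}
D_x=\begin{bmatrix}\Psi\\ I\end{bmatrix}W_x,
\qquad
\hat D_x=\begin{bmatrix}I\\ \hat\Psi\end{bmatrix}\hat W_x .
\end{equation}
An empty queue in a state of $\cE_-$ stays empty until $\Phi$ enters
$\cE_+$. The probabilities that this happens before $T$, in a given state,
form the matrix
\[
\Upsilon=\int_0^\infty e^{Q_{--}t}Q_{-+}\,\mathrm{d}t=(-Q_{--})^{-1}Q_{-+}.
\]

As in \cite{DL}, the results are expressed in terms of $\Psi$ and
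$\hat\Psi$. These are computed from Riccati equations \cite{rogers,rws},
which our proofs do not use. The facts below are standard and we prove them
for completeness. Part (c) serves only to evaluate the formulas.

\begin{LEM}\label{lem:basic}
\begin{enumerate}[(a)]
\item For fixed $a$ and $x$, almost surely $X\neq x$ at all jump epochs of
$\Phi$, including $T$.
\item The matrices $\Psi\hat\Psi$, $\hat\Psi\Psi$, $\Psi\Upsilon$ and
$\Upsilon\Psi$ have spectral radius less than one.
\item One has $W_x=e^{Ux}$ and $\hat W_x=e^{\hat Ux}$, where
$U=|C_-|^{-1}(Q_{--}+Q_{-+}\Psi)$ and
$\hat U=C_+^{-1}(Q_{++}+Q_{+-}\hat\Psi)$.
\end{enumerate}
\end{LEM}

\begin{proof}
(a) Given the past, the increment of $X$ over a sojourn of $\Phi$ is a
non-zero multiple of an exponential variable, and so has a density.

(b) The entries of $(\Psi\hat\Psi)^n\one$ and $(\Psi\Upsilon)^n\one$ are
probabilities of events which require at least $n$ jumps, so they tend to
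zero. Reversing a product of two matrices preserves its non-zero
eigenvalues.

(c) For $i,j\in\cE_-$ and $\gamma_i=-Q_{ii}/|c_i|$, conditioning on the
first jump gives
\[
(W_x)_{ij}=e^{-\gamma_ix}\delta_{ij}
+\int_0^x e^{-\gamma_i(x-s)}\sum_{l\neq i}\frac{Q_{il}}{|c_i|}(D_s)_{lj}
\,\mathrm{d}s .
\]
Thus $W_x$ and $D_x$ are continuous, and differentiation yields
$W_x'=UW_x$ by \eqref{eq:D}. For $\hat W_x$, change the sign of the rates.
\end{proof}

\section{Erlangization}\label{sec:erlang}

Let $T$ be independent of $\varphi$ and made of $L$ exponential stages with
rate $\nu$. This is the case of Section \ref{sec:models} in which $\Phi$
records the number of completed stages and the phase:
\[
\cE=\{0,\dots,L-1\}\times\cS,\qquad Q=N\otimes I+I\otimes A,
\]
where $N$ has entries $-\nu$ on the diagonal, $\nu$ just above it, and zero
elsewhere.

For a vector $\bv v$, let $\bv v(k)$ be its block for the initial stage
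$L-k$, that is, for an Erlang horizon with $k$ stages. Stages are completed
at a constant rate, so each passage matrix $P$ is block upper triangular
and block Toeplitz. Denote by $P^{(n)}$ its block for an advance of $n$
stages. For two such matrices,
\begin{equation}\label{eq:conv}
(P\bv v)(k)=\sum_{n=0}^{k-1}P^{(n)}\bv v(k-n),
\qquad
(PR)^{(n)}=\sum_{l=0}^{n}P^{(l)}R^{(n-l)} .
\end{equation}
If the row sums of $P\geq0$ are less than one, the equation
$\bv v=\bv b+P\bv v$ reads
\begin{equation}\label{eq:rec}
\bv v(k)=(I-P^{(0)})^{-1}
\Big(\bv b(k)+\sum_{n=1}^{k-1}P^{(n)}\bv v(k-n)\Big),
\qquad 1\leq k\leq L.
\end{equation}
The row sums of $\Psi$ and $\hat\Psi$ are less than one here, since $T$ may
precede the first change of phase. As a first use of \eqref{eq:conv}, the
blocks of $-Q_{--}\Upsilon=Q_{-+}$ give
$\Upsilon^{(n)}=\nu^n(\nu I-A_{--})^{-(n+1)}A_{-+}$, which is
\cite[Theorem 5.1]{DL}.

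\begin{Rem}\textbf{Approximation of a fixed time.}
Take $\nu=L/\theta$, so that $\mathbb{E}|T-\theta|\leq\theta/\sqrt L$. The
paths of $X,m,M,Z,m_0,M_0$ are Lipschitz with constant $\max_i|c_i|$. Their
values at $T$ therefore converge in mean to their values at $\theta$ as
$L\to\infty$, and the joint distribution functions converge at the
continuity points of the limit. This restriction should be added to
\cite[Lemma 3.3]{DL}: if $X(t)=t$, then $\PP[X(T)\leq\theta]\to1/2$.
\end{Rem}

\section{Distributions for the random walk}\label{sec:walk}

By translation we may start from level $0$. Define
$\bv r(x)=\PP^0[X(T)\leq x]$, with $\bv r(\infty)=\one$, and
\[
\bv h=\PP^0_+[X(T)>0],\qquad \hat{\bv h}=\PP^0_-[X(T)<0].
\]

\begin{Thm}\label{thm:walk}
In the setting of Section \ref{sec:models}, let $-\infty<y\leq\infty$.
\begin{enumerate}[(a)]
\item One has $\bv r(x)=D_{|x|}\hat{\bv h}$ for $x\leq0$ and
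$\bv r(x)=\one-\hat D_x\bv h$ for $x\geq0$, with
\begin{equation}\label{eq:h}
\bv h=(I-\Psi\hat\Psi)^{-1}(\one-\Psi\one),\qquad
\hat{\bv h}=(I-\hat\Psi\Psi)^{-1}(\one-\hat\Psi\one).
\end{equation}
\item If $x<0$, then
$\PP^0[m(T)\leq x,\,X(T)\leq y]=D_{|x|}\,\bv r_-(y-x)$.
\item If $x\geq0$, then
$\PP^0[M(T)\leq x,\,X(T)\leq y]=\bv r(y)-\hat D_x\,\bv r_+(y-x)$.
\end{enumerate}
For the other values of $x$, the vectors in (b) and (c) are $\bv r(y)$ and
$\bv 0$ respectively.
\end{Thm}

\begin{proof}
For an interval $B$, the strong Markov property at $\tau_-(x)$ and
$\tau_+(x)$ gives
\begin{equation}\label{eq:pass}
\begin{aligned}
\PP^0[m(T)<x,\,X(T)\in B]&=D_{|x|}\,\PP^x_-[X(T)\in B], && x\leq0,\\
\PP^0[M(T)>x,\,X(T)\in B]&=\hat D_x\,\PP^x_+[X(T)\in B], && x\geq0.
\end{aligned}
\end{equation}
By Lemma \ref{lem:basic}(a), $X(T)$ has no atom and $m(T)$ has none below
zero. The choice $B=(-\infty,y]$ proves (b) and (c). The choices
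$B=(-\infty,x)$ in the first line and $B=(x,\infty)$ in the second give the
two expressions for $\bv r(x)$. Both hold at $x=0$, so that
\begin{equation}\label{eq:hsys}
\bv h+\Psi\hat{\bv h}=\one,\qquad \hat\Psi\bv h+\hat{\bv h}=\one,
\end{equation}
and \eqref{eq:h} follows by elimination. The last assertion holds because
$m(T)\leq0\leq M(T)$.
\end{proof}

\begin{Rem}\textbf{Link with the stage-by-stage equations.}
Expanded by \eqref{eq:D} and \eqref{eq:conv}, parts (a), (b) and (c) are
Theorems 4.5, 4.6 and 4.7 of \cite{DL}, the case $y=\infty$ gives its
Lemmas 4.3 and 4.4, and \eqref{eq:hsys} is its Proposition 4.2. Theorem 4.1
of \cite{DL} is \eqref{eq:h} written in the form \eqref{eq:rec}, with
$P=\Psi\hat\Psi$ and $P=\hat\Psi\Psi$. The derivative of $\bv r$ gives the
bilateral phase-type density in \cite[Theorem 4.9]{DL}, the one theorem
there which is stated without stages.
\end{Rem}

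\section{Distributions for the fluid queue}\label{sec:queue}

\subsection{Effect of the boundary}

From level $0$ and a state of $\cE_-$, the walk re-enters the positive
half-line according to $\hat\Psi$, and the queue does so according to
$\Upsilon$. We measure the discrepancy by
\begin{equation}\label{eq:J}
J=(I-\Upsilon\Psi)^{-1}(\Upsilon-\hat\Psi).
\end{equation}
An \textit{upcrossing} of $x$ is an epoch in $[0,T)$ at which the level
equals $x$ and $\Phi$ is in $\cE_+$. There is at most one in each sojourn
of $\Phi$, so their number has a finite mean.

\begin{LEM}\label{lem:boundary}
Fix $x\geq0$. Let $\xi$ be either the indicator that the level at time $T$
exceeds $x$, or the number of upcrossings of $x$ in a given state. Denote
by $\bv u(a)$ and $\bv v(a)$ its vectors of expected values for the walk
and for the queue, started from $a\geq0$. Then
\[
\bv v(a)=\bv u(a)+D_aJ\,\bv u_+(0).
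\]
\end{LEM}

\begin{proof}
The two paths coincide up to $\min\{\tau_-(0),T\}$, and whatever is
contributed to $\xi$ until then cancels in the difference. By the strong
Markov property at $\tau_-(0)$,
\begin{equation}\label{eq:diff}
\bv v(a)-\bv u(a)=D_a\bv w,\qquad\text{where }\bv w=\bv v_-(0)-\bv u_-(0).
\end{equation}
From level $0$, neither process contributes to $\xi$ before its first
upcrossing of $0$, and $\xi=0$ if there is none. Hence
\begin{equation}\label{eq:bc}
\bv u_-(0)=\hat\Psi\,\bv u_+(0),\qquad \bv v_-(0)=\Upsilon\,\bv v_+(0).
\end{equation}
Since $\bv v_+(0)=\bv u_+(0)+\Psi\bv w$ by \eqref{eq:diff}, subtraction
gives $\bv w=(\Upsilon-\hat\Psi)\bv u_+(0)+\Upsilon\Psi\bv w$, that is,
$\bv w=J\bv u_+(0)$.
\end{proof}

\subsection{Joint distributions at time $T$}

Define $\bv q(a,y)=\PP^a[Z(T)\leq y]$, with $\bv q(a,\infty)=\one$.

\begin{Thm}\label{thm:queue}
In the setting of Section \ref{sec:models}, let $a,x\geq0$ and
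$0\leq y\leq\infty$.
\begin{enumerate}[(a)]
\item If $y<\infty$, then
$\bv q(a,y)=\bv r(y-a)-D_aJ\,\hat W_y\bv h$.
\item If $x<a$, then
$\PP^a[m_0(T)\leq x,\,Z(T)\leq y]=D_{a-x}\,\bv q_-(x,y)$.
\item For $0\leq b\leq x$, put $V(b)=\hat D_{x-b}+D_bJ\,\hat W_x$. The
matrix $V_+(x)=I+\Psi W_xJ\,\hat W_x$ is non-singular and, if $x\geq a$,
\[
\PP^a[M_0(T)\leq x,\,Z(T)\leq y]
=\bv q(a,y)-V(a)\,V_+(x)^{-1}\bv q_+(x,y).
\]
\end{enumerate}
For the other values of $x$, the probability vectors in (b) and (c) are
$\bv q(a,y)$ and $\bv 0$ respectively.
\end{Thm}

\begin{proof}
(a) Apply Lemma \ref{lem:boundary} to the indicator that the final level
exceeds $y$. Here $\bv u_+(0)=\hat W_y\bv h$, by Theorem \ref{thm:walk}(a).

(b) The queue follows the walk until $\tau_-(x)$, and by Lemma
\ref{lem:basic}(a) the events $[m_0(T)\leq x]$ and $[\tau_-(x)<T]$ are
almost surely equal. Apply the strong Markov property at $\tau_-(x)$.

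(c) For $a\leq x$, one has $M_0(T)>x$ if and only if the queue has an
upcrossing of $x$. Let $F(a)_{ij}$ be the probability, from level $a$ and
state $i$, that there is one and that the first occurs in state $j$.
Restarting the queue at that epoch, we get
\begin{equation}\label{eq:F}
\PP^a[M_0(T)>x,\,Z(T)\leq y]=F(a)\,\bv q_+(x,y).
\end{equation}

To find $F(a)$, consider the matrix of mean numbers of upcrossings of $x$,
indexed by the initial state and by the state at the upcrossing. For the
walk, the first upcrossing is governed by $\hat D_{x-a}$. Each one leads to
the next according to $\Psi\hat\Psi$, because $X$ crosses $x$ whenever it
returns to it, by Lemma \ref{lem:basic}(a). The matrix of mean numbers is
thus $\hat D_{x-a}\Gamma$, with
$\Gamma=\sum_{n\geq0}(\Psi\hat\Psi)^n=(I-\Psi\hat\Psi)^{-1}$. For the queue
it is $V(a)\Gamma$, by Lemma \ref{lem:boundary} applied to each column.
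Counting from the first upcrossing on, we also have
$V(a)\Gamma=F(a)V_+(x)\Gamma$, and so
\begin{equation}\label{eq:ratio}
V(a)=F(a)V_+(x).
\end{equation}
Finally, $V_-(x)=\hat\Psi+W_xJ\,\hat W_x$, and \eqref{eq:ratio} at $a=x$
gives
\[
\big(I-\Psi F_-(x)\big)V_+(x)=V_+(x)-\Psi V_-(x)=I-\Psi\hat\Psi .
\]
Therefore $V_+(x)$ is non-singular, and (c) follows from \eqref{eq:F} and
\eqref{eq:ratio}. The last assertion holds because
$m_0(T)\leq a\leq M_0(T)$.
\end{proof}

\subsection{Recursive form}

All the distributions are now determined. It remains to connect Theorem
\ref{thm:queue} with the equations printed in \cite{DL}, which are written
in terms of quantities that we have not needed. One of these is the taboo
distribution
\[
\bv g(a,y)=\PP^a[m(T)\geq0,\,X(T)\leq y]=\bv r(y-a)-D_a\bv r_-(y),
\]
where the second equality follows from \eqref{eq:pass} and is
\cite[Lemma 5.2]{DL}. The others give the state in which the walk first
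leaves $[0,d]$, on the event that it does so before $T$. From level $0$ and
$\cE_+$, they are $\Lambda_d$ for an exit at the top and $\Psi_d$ for an
exit at the bottom. From level $d$ and $\cE_-$, they are $\hat\Psi_d$ for
the top and $\hat\Lambda_d$ for the bottom.

\begin{Cor}\label{cor:rec}
Let $a,x\geq0$ and $0\leq y\leq\infty$.
\begin{enumerate}[(a)]
\item One has $\bv q(a,y)=\bv g(a,y)+D_a\bv q_-(0,y)$ and
$\bv q_-(0,y)=\one-\Upsilon\one+\Upsilon\bv q_+(0,y)$.
\item With $\Omega=\Psi W_x$ and $\hat\Omega=\hat\Psi\hat W_x$,
\[
\Lambda_x=\hat W_x-\Psi_x\hat\Omega,\quad
\Psi_x=\Psi-\Lambda_x\Omega,\quad
\hat\Lambda_x=W_x-\hat\Psi_x\Omega,\quad
\hat\Psi_x=\hat\Psi-\hat\Lambda_x\hat\Omega .
\]
\item For $a\leq x$, the vectors $\cQ(a)=\PP^a[M_0(T)>x,\,Z(T)\leq y]$
satisfy
\begin{align*}
\cQ_+(a)&=\Lambda_{x-a}\,\bv q_+(x,y)+\Psi_{x-a}\,\cQ_-(a),\\
\cQ_-(a)&=\hat\Psi_a\,\cQ_+(a)+\hat\Lambda_a\,\cQ_-(0),
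\qquad \cQ_-(0)=\Upsilon\cQ_+(0).
\end{align*}
\end{enumerate}
\end{Cor}

\begin{proof}
Part (a) is \eqref{eq:diff} and \eqref{eq:bc} with
$\bv u(a)=\one-\bv r(y-a)$ and $\bv v(a)=\one-\bv q(a,y)$.

Let $f(b)$ be $D_b$ or $\hat D_{x-b}$. For $0\leq b\leq b+d\leq x$, the
strong Markov property at the exit from $[b,b+d]$ gives
\begin{equation}\label{eq:strip}
f_+(b)=\Lambda_df_+(b+d)+\Psi_df_-(b),\qquad
f_-(b+d)=\hat\Psi_df_+(b+d)+\hat\Lambda_df_-(b).
\end{equation}
For the interval $[0,x]$, these are the four identities in (b). By
linearity, \eqref{eq:strip} holds for
$\cQ(b)=V(b)V_+(x)^{-1}\bv q_+(x,y)$, and the intervals $[a,x]$ and $[0,a]$
give the first two equations in (c). The third follows from
$V_-(0)=\Upsilon V_+(0)$, since \eqref{eq:J} says that
$\hat\Psi+J=\Upsilon(I+\Psi J)$.
\end{proof}

\begin{Rem}\label{rem:corr}
\textbf{Link with the stage-by-stage equations, and corrections.}
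Substitution in Corollary \ref{cor:rec} gives
\begin{align*}
\bv q_+(0,y)&=\bv g_+(0,y)+\Psi(\one-\Upsilon\one)
 +\Psi\Upsilon\,\bv q_+(0,y),\\
\cQ_+(0)&=\Lambda_x\bv q_+(x,y)+\Psi_x\Upsilon\,\cQ_+(0),\\
\cQ_+(a)&=\Lambda_{x-a}\bv q_+(x,y)+\Psi_{x-a}\hat\Lambda_a\cQ_-(0)
 +\Psi_{x-a}\hat\Psi_a\,\cQ_+(a).
\end{align*}
In the Erlang case \eqref{eq:rec} applies to each line, because
$\Psi_d\leq\Psi$. Together with Corollary \ref{cor:rec}(a) and (c), expanded
by \eqref{eq:conv}, this yields Theorems 5.3 and 5.8 of \cite{DL}, and its
Theorem 5.6 when $y=\infty$. Its Theorem 5.5 is obtained by taking the
$k$-th blocks in Corollary \ref{cor:rec}(b) and eliminating
$\Lambda_x^{(k)}$ and $\hat\Lambda_x^{(k)}$; the required inverses exist
since the row sums of $\Omega$ and $\hat\Omega$ are less than one. Its
Theorem 5.7 and Lemma 5.4 are our Theorem \ref{thm:queue}(b).

The comparison shows that the following changes are needed in \cite{DL}.
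\begin{enumerate}[(i)]
\item Theorem 5.3(a) omits the terms in $\one-\Upsilon\one$, which account
for the horizon expiring while the queue is empty. As printed, it gives
$\PP[0<Z(T)\leq y]$.
\item In Lemma 5.4, the argument $a-x$ should be $x-a$.
\item In Theorem 5.5(b), the sums inside the square brackets should be
subtracted.
\item In Theorem 5.7(b), the inner summation sign, over $l$, should be
deleted.
\item In Theorem 5.8(b)(i), the term
$\Psi^{(0)}_{x-a}\hat\Lambda^{(0)}_a\cQ_-(0,x,y,k)$ should be added inside
the large parentheses.
\end{enumerate}
\end{Rem}

\section{Illustration}\label{sec:ill}

Take two phases with rates $1$ and $-1$, each left at rate $4$, and
$L=\nu=1$. The Riccati equation for both $\Psi$ and $\hat\Psi$ is
$4\psi^2-10\psi+4=0$, and its smaller root is $1/2$. Hence
\[
W_x=\hat W_x=e^{-3x},\qquad h=\hat h=\tfrac23,\qquad
\Upsilon=\tfrac45,\qquad J=\tfrac12 .
\]
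For a queue which starts empty in the increasing phase, Theorem
\ref{thm:queue} gives $q_+(0,y)=1-\frac56e^{-3y}$ and
\[
\PP^0_+[M_0(T)\leq x,\,Z(T)\leq y]
=1-\frac53\cdot\frac{2e^{6x-3y}+e^{3y}}{4e^{6x}+1},
\qquad 0\leq y\leq x .
\]
The right-hand side vanishes at $x=y=0$, as it must since the level rises
at once. The queue is empty at time $T$ with probability $1/6$. Without
correction (i) of Remark \ref{rem:corr}, one would find
$\frac56(1-e^{-3y})$ for $q_+(0,y)$, which misses exactly this mass.

\end{document}
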